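# SHARP LEARNING THEOREMS FOR THE NEAREST NEIGHBOUR RULE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We strengthen Mycielski's learning theorem, with no additional hypotheses, to a concentration inequality whose variance factor vanishes with the mean error and whose exponential rate is optimal in every dimension. We also find the best large deviation exponent and prove a strong law for the number of mistakes.

## 1 Theorems and open problems

Fix a norm on $\mathbb R^d$, a Radon probability measure $\lambda$ and a $\lambda$-measurable function $f:\mathbb R^d\to\mathbb R$. Points $x_0,x_1,\dots$ are drawn independently from $\lambda$, and a learner is shown the value of $f$ at each of them. After $n\ge1$ observations it predicts $f_n(x)=f(x_k)$, where $k<n$ minimizes $\|x-x_k\|$ and ties go to the largest $k$. How large is the set on which $f_n$ is wrong? For $\varepsilon>0$ put

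$$L_n=\lambda\{x:|f_n(x)-f(x)|\ge\varepsilon\},\qquad p_n=EL_n=P(|f_n(x_n)-f(x_n)|\ge\varepsilon).$$

**Theorem 0** (J. Mycielski [14, Theorem 1]). $\lim_{n\to\infty}p_n=0$.

(For classification this goes back to C. J. Stone [18] and L. Devroye [5]. For other metric spaces see T. Cesari and R. Colomboni [3] and V. G. Pestov [16].)

Mycielski observed that $P(L_n>\sqrt{p_n})\le\sqrt{p_n}$. He asked about the rate of convergence, and conjectured that almost surely $f_n\to f$ in measure. The numbers $p_n$ can tend to zero arbitrarily slowly [8, Chapter 7]. Our main result shows that, whatever they are, they control the random error $L_n$ very tightly.

**Theorem 1.** *Let $\tau,\theta>0$ and $\tau+\theta<1$. There is a constant $C=C(d,\tau,\theta)$ such that, for all $\lambda,f,\varepsilon,n$ and all real $s\le\tau$,*

$$E\exp\big(sn(L_n-p_n)\big)\le\exp\big(Cs^2np_{\lceil\theta n\rceil}\big).\tag{1}$$

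*Hence, for every $t>0$, each of the two inequalities*

$$-2\sqrt{\frac{Cp_{\lceil\theta n\rceil}\,t}{n}}\ \le\ L_n-p_n\ \le\ 2\sqrt{\frac{Cp_{\lceil\theta n\rceil}\,t}{n}}+\frac{t}{\tau n}\tag{2}$$

*holds with probability at least $1-e^{-t}$. If $\tau+\theta>1$, then no constant $C$ satisfies* (1), *even for $d=1$.*

The measure may be singular or have atoms, and ties may have positive probability. In every dimension the coefficient of $t/n$ in (2) can be any number greater than 1. We will see in Section 4 that it cannot be less than 1. Whether (1) holds for $\tau+\theta=1$ remains open.

**Corollary.** (a) *For every $c>1$ there are $\theta,C>0$, depending only on $c$ and $d$, such that almost surely, for all large $n$,*

$$|L_n-p_n|\le C\sqrt{\frac{p_{\lceil\theta n\rceil}\log n}{n}}+\frac{c\log n}{n}.$$

(b) *Almost surely $f_n\to f$ in measure.*

(c) *If $p_{\lceil n/2\rceil}=O(p_n)$ and $np_n/\log n\to\infty$, then $L_n/p_n\to1$ almost surely.*

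Part (b) is Mycielski's conjecture. D. H. Fremlin [9] proved it for $d=1$ and for Lebesgue measure on a cube; see also M. D. Penrose [15]. We do not regard (b) as the main novelty, since exponential bounds for the error of nearest neighbour classification, under various conventions on atoms and ties, go back to J. Fritz [10] and Z. D. Bai [1].

The standard distribution-free method (see [7, 8]) gives bounds of the form $\exp(-c_dn\delta^2)$ for a deviation of size $\delta$. These do not improve when $p_n$ is small, and they say nothing below the scale $n^{-1/2}$. The finer bounds known to us assume regularity of both the measure and the function. For a homogeneous Poisson sample of intensity $n$ and the indicator of a convex body, M. Heveling and M. Reitzner [13] obtained a mean error of order $n^{-1/d}$, a variance $O(n^{-1-1/d})$, and a tail bound with logarithmic losses. (See [17] for sets of finite perimeter, and [12] for statements like (c) in regression.) Theorem 1 gives this relation between mean and variance, with no logarithmic loss in the tails, for all $\lambda$ and $f$.

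For deviations of fixed size the dimension disappears entirely.

**Theorem 2.** *For all $\lambda,f,\varepsilon$ and $0<\delta<1$,*

$$\limsup_{n\to\infty}P(L_n\ge\delta)^{1/n}\le1-\delta.$$

Notice that $(1-\delta)^n$ is just the probability that the data miss one given set of measure $\delta$. No learning algorithm satisfies Theorem 2 with a smaller constant; see Section 4.

Now let $M_N$ be the number of mistakes up to time $N$, that is, the number of $n\in\{1,\dots,N\}$ with $|f_n(x_n)-f(x_n)|\ge\varepsilon$. Thus $EM_N=p_1+\dots+p_N$. The known laws of large numbers assert that $M_N/N\to0$ (see S. Dasgupta and G. So [4] and the references there). The next theorem gives the exact growth of $M_N$, however slow it may be.

**Theorem 3.** *There is a constant $C=C(d)$ such that $\operatorname{Var}M_N\le C\,EM_N$ for all $\lambda,f,\varepsilon,N$. If $\sum p_n<\infty$, then almost surely there are only finitely many mistakes. If $\sum p_n=\infty$, then*

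$$\lim_{N\to\infty}\frac{M_N}{p_1+\dots+p_N}=1\quad\text{almost surely.}$$

**Remark.** Fremlin gives ties to the first nearest point. Reversing $x_0,\dots,x_{n-1}$ shows that this does not change the law of $L_n$. So Theorems 1 and 2 hold for his rule too, and with them the Corollary. The variance bound of Theorem 3 fails for his rule, as we show in Section 4.

Mycielski also proved Theorem 0 with a refining sequence of partitions in place of the norm [14, Theorem 3], and asked whether convergence in measure is almost sure in that setting. Section 4 gives a negative answer.

## 2 Proofs of Theorems 1 and 2

Changing $f$ on a null set, we may assume that it is Borel. We handle ties by the usual device of random marks.

Let $\Omega=\mathbb R^d\times[0,1]$, and let $\nu$ be the product of $\lambda$ and Lebesgue measure. The coordinates of $y\in\Omega$ are its *position* $\bar y$ and its *mark*. For $z\in\mathbb R^d$ let $B(z,y)$ be the set of $w\in\Omega$ such that either $\|\bar w-z\|<\|\bar y-z\|$, or these distances are equal and $w$ has the larger mark. Put

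$$u=u(z,y)=\nu(B(z,y)).$$

For fixed $z$ this is the randomized distribution function of the distance to $z$, so it is uniformly distributed on $[0,1]$ under $\nu$.

A *sample* of size $n$ consists of independent points $Y_1,\dots,Y_n$ with law $\nu$. We always disregard the null event that two marks coincide. The *winner* $a(z)$ is the unique $Y_i$ for which $B(z,Y_i)$ contains no sample point. The positions, listed in order of increasing marks, have the law of $(x_0,\dots,x_{n-1})$, and the winner is the last nearest term of that list.

Let $R_0=\{(z,y):|f(z)-f(\bar y)|\ge\varepsilon\}$. Note that $z\ne\bar y$ on $R_0$. For a Borel set $R\subseteq R_0$ define

$$D(R)=\{z:(z,a(z))\in R\},\qquad F(R)=n\lambda(D(R)).$$

Then $F(R_0)$ has the law of $nL_n$. Writing $\int_R$ for integration with respect to $\lambda\times\nu$, we have

$$EF(R)=n^2\int_R(1-u)^{n-1},\qquad p_m=m\int_{R_0}(1-u)^{m-1}.\tag{3}$$

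We will cut $R_0$ into pieces according to the size of $nu$. This requires four propositions. The first is the cone argument of Stone [18], and its part (b) is essentially a lemma of Devroye and Györfi [6]. Put $\kappa=5^d+1$ and

$$O(z,\xi)=\{z\}\cup\{x:\|x-z\|<\|\xi-z\|\}.$$

**Proposition 1.** (a) *If $\rho_i>0$ and $\|z_i-z_j\|\ge\rho_j$ whenever $i\neq j$, then no point lies in more than $\kappa$ of the closed balls with centres $z_i$ and radii $\rho_i$.*

(b) *For all $\xi\in\mathbb R^d$, $t\ge0$ and integers $q\ge0$,*

$$\lambda\{z:\lambda(O(z,\xi))\le t\}\le\kappa t,\qquad \int\big(1-\lambda(O(z,\xi))\big)^q\,\lambda(dz)\le\frac{\kappa}{q+1}.$$

(c) *Given $w\in\Omega$ and $t\ge 0$, there is a set of $\lambda$-measure at most $\kappa t$ which contains $z$ whenever, for some $y$, we have $(z,y)\in R_0$, $u(z,y)\le t$ and $w\in B(z,y)\cup\{y\}$.*

PROOF. By comparison of volumes, a maximal set of unit vectors with mutual distances at least $1/2$ has at most $5^d$ elements. So $\mathbb R^d\setminus\{0\}$ splits into at most $5^d$ Borel cones, in each of which any two unit vectors are at distance less than 1. If $g,h$ lie in one cone and $\|g\|\le\|h\|$, then

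$$\|h-g\|\le\|h\|-\|g\|+\|g\|\,\Big\|\frac h{\|h\|}-\frac g{\|g\|}\Big\|<\|h\|.$$

Count $\{0\}$ as one more cone, and translate all the cones by $\xi$. For $x,z$ in the same translated cone,

$$\|x-\xi\|\le\|z-\xi\|\quad\text{implies}\quad x\in O(z,\xi).\tag{4}$$

By (4), the balls in (a) that contain $\xi$ have their centres in different cones. This proves (a).

For (b), fix a translated cone $\Gamma$. If $z\in\Gamma$ and $\lambda(O(z,\xi))\le t$, then by (4) the set $\{x\in\Gamma:\|x-\xi\|\le\|z-\xi\|\}$ has measure at most $t$. These sets are nested, and countably many of them cover all such $z$. This gives the first inequality. The second is trivial for $q=0$. For $q\ge1$ the integral is at most $\int_0^1\kappa t\,q(1-t)^{q-1}dt=\kappa/(q+1)$.

In (c) we have $O(z,\bar w)\times[0,1]\subseteq B(z,y)$, because $z\ne\bar y$ and $\|\bar w-z\|\le\|\bar y-z\|$. So (b) applies. □

For completeness we deduce Theorem 0 for an arbitrary norm, by Stone's method. Let $g$ be continuous and $A=\{f\ne g\}$, and let $z$ have law $\lambda$ and be independent of the sample. For $z\ne\bar y$ we have $u(z,y)\ge\lambda(O(z,\bar y))$. So by (b) the position of $a(z)$ lies in $A\setminus\{z\}$ with probability at most $\kappa\lambda(A)$. That position tends to $z$ almost surely as $n\to\infty$. Hence $\limsup p_n\le(\kappa+1)\lambda(A)$, and Lusin's theorem makes $\lambda(A)$ arbitrarily small.

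The next proposition will let us estimate derivatives of moment generating functions. This use of a coupling follows the size-bias method of S. Ghosh and L. Goldstein [11].

**Proposition 2.** *Let $W$ be a bounded Borel function of a sample $T$ of size $k$, which changes by at most $c$ when one point is replaced. If $\nu(B)=u<1$ and $|r|c\le1$, then*

$$\big|\log E(e^{rW}\mid T\cap B=\emptyset)-\log Ee^{rW}\big|\le2|r|cku.$$

PROOF. Let $T'$ have the conditional law. Replace each of its points, independently with probability $u$, by an independent point with law $\nu(\cdot\mid B)$. The result $T$ is an unconditioned sample. The number $X$ of replacements is binomial with parameters $k,u$ and is independent of $T'$. Moreover $|W(T)-W(T')|\le cX$. Hence $Ee^{rW(T)}/Ee^{rW(T')}$ lies between

$$Ee^{-|r|cX}\ge e^{-|r|cku}\qquad\text{and}\qquad Ee^{|r|cX}\le\exp\big(ku(e^{|r|c}-1)\big)\le e^{2|r|cku}.\qquad\square$$

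**Proposition 3.** *Let $l\ge1$, $R\subseteq R_0\cap\{nu\le l\}$ and $F=F(R)$. Then*

(a) $\log Ee^{r(F-EF)}\le6\kappa l^2r^2EF$ *whenever* $6\kappa l^2|r|\le1$;

(b) $\log Ee^{rF}\le re^{r\kappa l}\,n^2(\lambda\times\nu)(R)$ *for all* $r\ge0$.

PROOF. Replace a sample point $w$ by $w'$. A point $z$ can leave $D(R)$ only if $a(z)=w$ or $w'\in B(z,a(z))$. By Proposition 1(c) and symmetry, $F$ changes by at most $c=2\kappa l$. Now

$$E(Fe^{rF})=n^2\int_R(1-u)^{n-1}\,E\big(e^{rF}\mid Y_1=y;\ Y_2,\dots,Y_n\notin B(z,y)\big).$$

By Proposition 2, dropping the condition on $Y_2,\dots,Y_n$ changes the logarithm of the conditional expectation by at most $2|r|cl$. Dropping the condition $Y_1=y$ then changes it by at most $|r|c$. The total is at most $6\kappa l^2|r|\le1$. So, by (3), the function $\psi(r)=\log Ee^{rF}$ satisfies

$$|\psi'(r)-EF|\le12\kappa l^2|r|\,EF.$$

Integrating from 0 gives (a).

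For (b) let $\varphi(y)=n\lambda\{z:(z,y)\in R\}$. Then $F\le\sum_i\varphi(Y_i)$, and $\varphi\le\kappa l$ by Proposition 1(c). Therefore

$$\log Ee^{rF}\le n\int(e^{r\varphi}-1)\,d\nu\le re^{r\kappa l}\,n\int\varphi\,d\nu.\qquad\square$$

The main step concerns the errors caused by large empty balls. The dimension enters only through the threshold $K$.

**Proposition 4.** *Let $\sigma,\eta>0$ and $\sigma+\eta<1$. There is an integer $K=K(d,\sigma,\eta)\ge1$ such that, for all $n$ and all Borel $R\subseteq R_0\cap\{nu>K\}$,*

$$\log E\Big(1-\frac{F(R)}n\Big)^{-\sigma n}\le2n^2\int_R(1-u)^{\lfloor\eta n\rfloor}.$$

PROOF. Put $k=\lfloor\eta n\rfloor$, $\gamma=(1-\sigma-\eta)/3$ and $\beta=\gamma/\kappa$. Choose $K\ge1/\beta$ so large that

$$c:=2\kappa\sum_{l\ge K}(l+1)^2e^{-\beta l}\le\beta/2.$$

Let $D=D(R)$ and $L=\lambda(D)$.

*Step 1: a bound for a fixed sample.* For $z\in D$ let $\rho(z)>0$ be the distance from $z$ to the position of $a(z)$. Call $(z_1,\dots,z_j)\in D^j$ *separated* if $\|z_i-z_{i'}\|\ge\rho(z_{i'})$ for all $i\ne i'$. Let $S_j$ be the set of separated $j$-tuples, and on it put

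$$U=\nu\Big(\bigcup_{i\le j}B(z_i,a(z_i))\Big).$$

The set $S_0$ consists of the empty tuple, with $U=0$. By Proposition 1(a), every separated tuple satisfies

$$\frac{jK}n\le\sum_{i\le j}u(z_i,a(z_i))\le\kappa U,\qquad\text{and hence}\quad j\le\gamma n.\tag{5}$$

Given any tuple in $D^q$, make the greedy selection familiar from Besicovitch's covering theorem. Select a term $z$ with the largest $\rho(z)$, discard all terms in the open ball of radius $\rho(z)$ about $z$, and repeat. The selected subtuple is separated. All other terms lie in the union of its open balls, which has $\lambda$-measure at most $U$. Consequently

$$L^q\le\sum_{j=0}^q\binom qj\int_{S_j}U^{q-j}\,d\lambda^j.$$

Write $(b)_q=b(b+1)\cdots(b+q-1)$. Multiply by $(\sigma n)_q/q!$ and sum over $q\ge0$. The binomial series, applied on both sides, gives

$$(1-L)^{-\sigma n}\le\sum_{j\le\gamma n}\frac{(\sigma n)_j}{j!}\int_{S_j}(1-U)^{-\sigma n-j}\,d\lambda^j.\tag{6}$$

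Here all terms lie in $[0,\infty]$, and $(\sigma n)_j\le n^j$ because $\sigma+\gamma<1$.

*Step 2: expectations.* Classify $(z_1,\dots,z_j)$ by the partition $\pi$ of $\{1,\dots,j\}$ into blocks having the same winner. There are at most $n^{|\pi|}$ choices for the indices of these winners. Fix their values, one for each block, and write $y_i$ for the value assigned to the block containing $i$. The other $n-|\pi|\ge1$ sample points must avoid $\bigcup_iB(z_i,y_i)$, which has probability $(1-U)^{n-|\pi|}$. In particular, configurations with $U=1$ contribute nothing.

Since $|\pi|\le j\le\gamma n$, we have $n-|\pi|-\sigma n-j\ge k+\gamma n$. So (5) gives

$$(1-U)^{n-|\pi|-\sigma n-j}\le(1-U)^ke^{-\gamma nU}\le(1-U)^k\prod_{i\le j}e^{-\beta nu(z_i,y_i)}.$$

The factor $(1-U)^k$ is the probability that an auxiliary sample $T$ of size $k$ misses every $B(z_i,y_i)$. Define

$$h_T(y)=n\int 1_R(z,y)\,e^{-\beta nu(z,y)}\,1\{T\cap B(z,y)=\emptyset\}\,\lambda(dz).$$

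We now drop the requirement of separation. For fixed $T$ the integral then factors over the blocks of $\pi$. By (6) and the exponential formula for set partitions,

$$E(1-L)^{-\sigma n}\le E\sum_{j\ge0}\frac1{j!}\sum_\pi\prod_{b\in\pi}\Big(n\int h_T^{|b|}\,d\nu\Big)=E\exp\Big(n\int(e^{h_T}-1)\,d\nu\Big).$$

Split $R$ into the pieces $l<nu\le l+1$, for $l\ge K$. Proposition 1(c) gives $h_T\le\kappa\sum_{l\ge K}(l+1)e^{-\beta l}\le1$. Hence $e^{h_T}-1\le2h_T$, and

$$E(1-L)^{-\sigma n}\le Ee^W,\qquad W=2n^2\int_Re^{-\beta nu}\,1\{T\cap B(z,y)=\emptyset\}.$$

*Step 3: the auxiliary sample.* Fix $w\in\Omega$, and consider the pairs $(z,y)\in R$ with $nu\le l+1$ and $w\in B(z,y)$. By Proposition 1(c) and the uniform distribution of $u(z,\cdot)$, they have measure at most $\kappa(l+1)^2/n^2$. Thus

$$2n^2\int_Re^{-\beta nu}\,1\{w\in B(z,y)\}\le c.$$

So deleting a point of $T$ raises $W$ by an amount in $[0,c]$, and inserting one lowers it by such an amount. A replacement therefore changes $W$ by at most $c$. For $0\le r\le1$, Proposition 2 gives

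$$\frac d{dr}\log Ee^{rW}=\frac{E(We^{rW})}{Ee^{rW}}\le2n^2\int_Re^{-\beta nu}(1-u)^ke^{2cku}\le2n^2\int_R(1-u)^k,$$

since $2ck\le\beta n$. Integration over $[0,1]$ finishes the proof. □

PROOF OF THEOREM 1. Choose $\sigma>\tau$ and $\eta>\theta$ with $\sigma+\eta<1$. Let $\alpha=\eta-\theta$, and take $K$ from Proposition 4. Put $m=\lceil\theta n\rceil$, $k=\lfloor\eta n\rfloor$, $F=F(R_0)$ and

$$v=n^2\int_{R_0}(1-u)^{m-1}.$$

By (3), $EF\le v\le np_m/\theta$. Since $m-1\le k\le n-1$ and $k-(m-1)\ge\alpha n-1$,

$$(1-u)^{n-1}\le(1-u)^k\le e^{1-\alpha nu}(1-u)^{m-1}.$$

Let $G_l=F(R_0\cap\{nu>l\})$, so that $G_0=F$ almost surely. By (3) and Proposition 4,

$$EG_l\le e^{1-\alpha l}v\qquad(l\ge0),\tag{7}$$

$$\log Ee^{\sigma G_l}\le\log E(1-G_l/n)^{-\sigma n}\le2e^{1-\alpha l}v\qquad(l\ge K).\tag{8}$$

Next, for every $r>0$ there is a constant $C_r$, depending only on $r,K,d$, such that

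$$\log Ee^{r(F-G_K)}\le C_rv.\tag{9}$$

For $n\ge2K$ this follows from Proposition 3(b), because $(1-u)^{m-1}\ge e^{-2K}$ when $u\le K/n$. For $n<2K$ we have $F\le2K$, and so $\log Ee^{rF}\le re^{2rK}EF$.

The functional $\Psi(X)=\log Ee^{X-EX}$ is convex by Hölder's inequality, and $\Psi(0)=0$. To prove (1) we bound $\Psi(sF)$ by a constant times $s^2v$. All constants below depend only on $d,\tau,\theta$.

For $s\ne0$ let $J=\max\{K,\lceil\alpha^{-1}\log(1/|s|)\rceil\}$, so that $e^{-\alpha J}\le|s|$. Choose $s_0\in(0,\tau/2]$ such that $24\kappa J^4|s|\le1$ whenever $0<|s|\le s_0$. There are three cases.

*Case 1: $0<|s|\le s_0$.* Put $F_l=G_{l-1}-G_l$. Then $F=F_1+\dots+F_J+G_J$. As $\sum_l1/(4l^2)<1/2$, convexity gives

$$\Psi(sF)\le\sum_{l=1}^J\frac{\Psi(4l^2sF_l)}{4l^2}+\frac{\Psi(2sG_J)}2.$$

By the choice of $s_0$, Proposition 3(a) applies to each term of the sum. With (7), it bounds the sum by

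$$24\kappa s^2v\sum_{l\ge1}l^4e^{2-\alpha l}.$$

If $s>0$, Jensen's inequality and (8) give

$$\Psi(2sG_J)\le\frac{2s}\sigma\log Ee^{\sigma G_J}\le\frac{4e}\sigma s^2v.$$

If $s<0$, then $\Psi(2sG_J)\le2|s|EG_J\le2es^2v$ by (7).

*Case 2: $s<-s_0$.* Here $\Psi(sF)\le|s|EF\le s^2v/s_0$.

*Case 3: $s_0<s\le\tau$.* Put $r=\tau/(1-\tau/\sigma)$. By Hölder's inequality,

$$\Psi(sF)\le\log Ee^{\tau F}\le\frac\tau\sigma\log Ee^{\sigma G_K}+\Big(1-\frac\tau\sigma\Big)\log Ee^{r(F-G_K)}.$$

By (8) and (9) this is at most $(6+C_r)v\le(6+C_r)s^2v/s_0^2$.

This proves (1). For (2) put $V=Cnp_m$. If $V=0$, then $L_n=0$ almost surely by (3). Otherwise apply Markov's inequality to (1), with $s=\min\{\tau,\sqrt{t/V}\}$ for the upper bound and $s=-\sqrt{t/V}$ for the lower bound. The last assertion of the theorem is proved in Section 4. □

PROOF OF THE COROLLARY. For (a) choose $1<c'<c$, $\tau=c'/c$ and $0<\theta<1-\tau$. Apply (2) with $t=c'\log n$, and then the Borel–Cantelli lemma. Part (b) follows from (a) and Theorem 0, applied with $\varepsilon=1,\frac12,\frac13,\dots$. For (c) argue as in (a) with $\theta=1/2$, $\tau=1/4$ and $t=2\log n$, and divide by $p_n$. □

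PROOF OF THEOREM 2. Fix $0<\delta'<\delta$ and $0<\sigma<1$. Choose $0<\tau<\sigma$ and $0<\theta<\eta<1-\sigma$, and keep the notation of the proof of Theorem 1. By (8), (9) and Markov's inequality,

$$\begin{aligned}P(L_n\ge\delta)&\le P(G_K\ge\delta'n)+P\big(F-G_K\ge(\delta-\delta')n\big)\\&\le(1-\delta')^{\sigma n}e^{6v}+e^{-r(\delta-\delta')n+C_rv}.\end{aligned}$$

By Theorem 0, $v=o(n)$. Taking $r$ large, we get $\limsup P(L_n\ge\delta)^{1/n}\le(1-\delta')^\sigma$. Now let $\delta'\to\delta$ and $\sigma\to1$. □

## 3 Proof of Theorem 3

We will use the Efron–Stein inequality [2, Theorem 3.1]. It says that if $Z$ is a bounded function of independent variables $x_0,\dots,x_{N-1}$, and each $Z_i$ is a bounded function of these variables other than $x_i$, then

$$\operatorname{Var}Z\le\sum_iE(Z-Z_i)^2.$$

It was applied to the error at a single time in [13]. Here we must follow the influence of one observation through all later times.

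For $i<n$, compare the error set $\{|f_n-f|\ge\varepsilon\}$ with the error set obtained when $x_i$ is omitted from the data. (For $n=1$ the latter is taken to be empty.) Let $\Delta_{i,n}$ be the measure of their symmetric difference, and let $b_{i,n}=E\Delta_{i,n}^2$.

**Proposition 5.** *We have $b_{0,n}\le b_{1,n}\le\dots\le b_{n-1,n}$, and*

$$n\sum_{i<n}b_{i,n}\le84\kappa\,p_{\lceil n/2\rceil}.$$

PROOF. For $n=1$ this follows from $EL_1^2\le p_1$. Let $n\ge2$.

Fix a list of $n-1$ points, and insert a further point at place $i$. The symmetric difference consists of those $z$ at which the new point is the last nearest one and exactly one of the old and new predictions is wrong. The condition on the two predictions does not depend on $i$. The set where the new point is the last nearest one grows with $i$. Since the data are independent and identically distributed, the monotonicity follows.

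Now pass to the marked sample. Let $A$ be the symmetric difference caused by omitting $w=Y_n$. By symmetry,

$$\sum_{i<n}b_{i,n}=nE\lambda(A)^2=n\iint P(z,z'\in A)\,\lambda(dz)\lambda(dz').$$

Let $a'(z)$ be the winner among $Y_1,\dots,Y_{n-1}$. If $z\in A$, then $w$ wins at $z$, and either

1° $(z,w)\in R_0$, or

2° $(z,a'(z))\in R_0$.

In both cases $O(z,\bar w)$ contains none of $\bar Y_1,\dots,\bar Y_{n-1}$. For the point $z'$ we will use only this last fact.

Put $m=\lceil n/2\rceil$ and $q=\lfloor(n-m-1)/2\rfloor$. Then $q\ge0$, $m-1+2q\le n-2$ and $q+1\ge n/6$. Write $\omega=\lambda(O(z',\bar w))$.

Given $w$, the probability that $z,z'\in A$ and 1° holds is at most

$$1_{R_0}(z,w)\,(1-u(z,w))^{m-1}(1-\omega)^q.$$

In case 2° there are fewer than $n$ choices for the index of $a'(z)$. Given its value $y$, and given $w$, the corresponding probability is at most

$$1_{R_0}(z,y)\,1\{w\in B(z,y)\}\,(1-u(z,y))^{m-1+q}(1-\omega)^q.$$

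Integrate both bounds over $z'$ by Proposition 1(b). In the second one, integrate next over $w$ and use $u(1-u)^q\le1/(q+1)$. By (3) we obtain

$$E\lambda(A)^2\le\Big(\frac\kappa{q+1}+\frac{\kappa n}{(q+1)^2}\Big)\int_{R_0}(1-u)^{m-1}\le\frac{42\kappa}n\cdot\frac{p_m}m\le\frac{84\kappa p_m}{n^2}.\qquad\square$$

PROOF OF THEOREM 3. Let $Z=L_1+\dots+L_N$. Let $Z_i$ be the same sum with $x_i$ omitted from the data in every term with $n>i$. Since $\sum_{n>i}n^{-3/2}\le3(i+1)^{-1/2}$, the Efron–Stein and Cauchy–Schwarz inequalities give

$$\operatorname{Var}Z\le\sum_{i<N}E\Big(\sum_{n=i+1}^N\Delta_{i,n}\Big)^2\le3\sum_{n=1}^Nn^{3/2}\sum_{i<n}\frac{b_{i,n}}{\sqrt{i+1}}.$$

The numbers $b_{i,n}$ are nondecreasing in $i$, while the weights $(i+1)^{-1/2}$ decrease. By Chebyshev's sum inequality the inner sum is at most $2n^{-1/2}\sum_{i<n}b_{i,n}$. So Proposition 5 yields

$$\operatorname{Var}Z\le504\kappa\sum_{n=1}^Np_{\lceil n/2\rceil}\le1008\kappa\,EM_N.$$

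Given $x_0,\dots,x_{n-1}$, the probability of a mistake at time $n$ is $L_n$. Hence $M_N-Z$ is a sum of martingale differences, with variance $\sum_nE\big(L_n(1-L_n)\big)\le EM_N$. Therefore

$$\operatorname{Var}M_N\le(2+2016\kappa)\,EM_N.$$

If $\sum p_n<\infty$, the Borel–Cantelli lemma applies directly. Otherwise let $N_j$ be the least $N$ with $EM_N\ge j^2$, so that $j^2\le EM_{N_j}\le j^2+1$. Chebyshev's inequality and the Borel–Cantelli lemma show that $M_{N_j}/EM_{N_j}\to1$ almost surely. Both $M_N$ and $EM_N$ are nondecreasing, and $EM_{N_{j+1}}/EM_{N_j}\to1$. So the whole sequence $M_N/EM_N$ tends to 1 almost surely. □

## 4 Counter-examples to stronger statements

Throughout this section $\varepsilon=1$.

**The constants in Theorems 1 and 2.** Let $d=1$, $f(x)=x$, $\lambda\{0\}=h$ and $\lambda\{1\}=1-h$. Then $L_n=h$ if all data points equal 1, which has probability $(1-h)^n$. Likewise $L_n=1-h$ if they all equal 0, which has probability $h^n$. Otherwise $L_n=0$.

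Take $h=b/n$, with $b$ fixed, and let $n\to\infty$. Then $np_n\to be^{-b}$ and $np_{\lceil\theta n\rceil}\to be^{-\theta b}$. So (1), with $s=\tau$, implies

$$\log\big(1+e^{-b}(e^{\tau b}-1)\big)\le\tau be^{-b}+C\tau^2be^{-\theta b}.$$

As $b\to\infty$, the left side is asymptotic to $e^{-(1-\tau)b}$ if $\tau<1$, and it does not tend to zero if $\tau\ge1$. Thus the inequality fails for large $b$ when $\tau+\theta>1$. This completes the proof of Theorem 1. In particular, $p_{\lceil\theta n\rceil}$ cannot be replaced by $p_n$ in (1).

Suppose next that the upper bound in (2) held with $ct/n$ as its last term, for some fixed $C,\theta>0$. Since $P(nL_n=b)\to e^{-b}$, the choice $t=b+1$ would give

$$b\le be^{-b}+2\sqrt{Cb(b+1)e^{-\theta b}}+c(b+1).$$

Letting $b\to\infty$, we get $c\ge1$.

For $h=\delta$ the same example gives equality in Theorem 2. With this measure, consider also the two functions which vanish at 1 and take the values $\pm1$ at 0. When all data points equal 1, any algorithm predicts the same value at 0 for both functions, and so errs by at least 1 for one of them. Hence, for one of the two, its error set has measure at least $\delta$ with probability at least $(1-\delta)^n$, for infinitely many $n$.

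**Ties in Theorem 3.** Suppose that ties go to the first nearest point. In the Euclidean plane give mass $1/4$ to each of the points $(0,\pm h)$, where $h=1/(2N)$. Spread the remaining mass uniformly over $[0,1]\times\{0\}$. Let $f$ be the indicator of the upper atom $(0,h)$.

With probability $1/2$ the lower atom appears before the upper one, and then $M_N\le1$. On the other hand, a mistake occurs at time $n$ if $x_0=(0,h)$, $x_n=(t,0)$, and no earlier point of the segment is within $t+h$ of $x_n$. Thus, for $n\le N$,

$$p_n\ge\frac18\int_0^{1-h}(1-t-h)^{n-1}dt=\frac{(1-h)^n}{8n}\ge\frac1{16n}.$$

So $EM_N\ge\frac1{16}\log N$, while $\operatorname{Var}M_N\ge\frac12(EM_N-1)^2$ for large $N$. The ratio of the variance to the mean is unbounded.

**Partitions.** In the setting of [14, Theorem 3], a probability space $(S,\mu)$ carries a refining sequence of partitions $P_0,P_1,\dots$ which generates its measurable sets up to null sets. To compute $f_n(x)$, one takes the smallest cell containing $x$ and some data point, and copies the value of $f$ at the last data point in that cell. We will construct an indicator function for which, almost surely, $f_n$ does not converge to $f$ in measure.

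Let $S=\prod_{k\ge1}\{1,\dots,q_k\}$ with the uniform product measure, where $q_k$ is a multiple of $2^{k+1}$ to be chosen. Let $P_k$ be the partition according to the first $k$ coordinates. Let $f$ be the indicator of

$$A=\{x:x(k)\le2^{-k-1}q_k\text{ for some }k\}.$$

Then $\mu(A)\le1/2$.

Put $q_1=4$. Suppose that $q_1,\dots,q_k$ have been chosen, and let $Q=q_1\cdots q_k$. Whatever the later choices, each of the $Q$ cells of $P_k$ meets $A$ in a set of measure at least $2^{-k-2}/Q$. Call a block $x_{n-Q},\dots,x_{n-1}$ *bad* if it has one term in each of these $Q$ sets. Disjoint blocks are bad independently, each with probability at least $(2^{-k-2}/Q)^Q$. So there is a $T_k$, depending only on $q_1,\dots,q_k$, such that a bad block with $n\le T_k$ exists with probability at least $1-2^{-k}$. Choose $q_{k+1}\ge kT_k$.

At such a time $n$, the cells of $P_{k+1}$ that contain data have total measure at most $1/k$. Outside them $f_n=1$, because the last data point in every cell of $P_k$ belongs to $A$. Thus $\mu\{f_n\ne f\}\ge1/2-1/k$. Since $n\ge Q\to\infty$, the Borel–Cantelli lemma gives

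$$\limsup_{n\to\infty}\mu\{f_n\ne f\}\ge\tfrac12\quad\text{almost surely.}$$
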